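# ASYMPTOTICALLY EXACT SPLINE CONFIDENCE BANDS WITHOUT A MESH RATIO CONDITION

Claude

*Autonomous unpublished manuscript*

A Gumbel limit is proved for the studentized maximal error of least squares spline regression, for every fixed order and fixed number of covariates, with no restriction on the ratios of knot spacings. It gives an asymptotically exact band with an explicit critical value, where Wang and Yang (2009) had a conservative band for linear splines on equally spaced knots. We assume that the number $N$ of cells diverges, the bias is negligible, the design marginals are doubling measures, and the copula density and error variance are bounded above and below. With $2+\delta$ error moments, $0<\delta\le1$, it suffices that every cell has expected size of larger order than $(\log N)^{1+2/\delta}$. This exponent cannot be lowered. If cell sizes grow polynomially in the sample size, slightly more than a finite variance is enough.

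*Key words and phrases:* B-spline, extreme values, heavy tails, self-normalization, total positivity.

## 1 Introduction

A spline regression curve comes from one linear least squares fit, and one would like its confidence band to be as easy to compute. Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where

$$Y=m(X)+\sigma(X)\varepsilon,\qquad X\in[0,1]^d .$$

For $d=1$ and equally spaced knots, Wang and Yang (2009) proposed an exact band for splines of order $p=1$ and a conservative band for $p=2$. They assumed $2+\delta$ error moments with $\delta>1/p$. They named three settings that their method does not reach: linear splines on unequal knots, higher orders, and several covariates.

Belloni, Chernozhukov, Chetverikov and Kato (2015) and Cattaneo, Farrell and Feng (2020) later obtained exact bands for general orders and dimensions, using Gaussian couplings and simulated critical values. The second paper is the closest to ours, and it also treats derivatives and bias correction. It assumes a bounded mesh ratio and a continuous positive design density. Under $2+\delta$ moments it needs at least of order $n^{2/(2+\delta)}$ observations per cell. Recent couplings are surveyed by Cattaneo, Masini and Underwood (2026).

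Explicit critical values are known in narrower settings. Zhou, Shen and Wolfe (1998) gave conservative spline bands for normal errors. The tube formula gives approximate bands in terms of a volume; see Sun and Loader (1994) and, for penalized splines, Krivobokova, Kneib and Claeskens (2010). Gumbel limits for projection density estimators on regular grids are due to Giné and Nickl (2010) and Konakov, Panov and Piterbarg (2021).

We treat the three open settings together and obtain an explicit exact band. We assume negligible bias and mild conditions on the design and variance, stated in Section 2. The mesh ratio may be unbounded, and the design density may vanish or have poles. Polynomial cell sizes are replaced by the sharp power of $\log N$. Two observations make this possible. Total positivity provides a parameter in which every spline error field is regular, however the knots are placed. Also, the usual sandwich standard error self-normalizes the estimator, so no Gaussian coupling is needed.

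Section 2 states the results and Section 3 decomposes the error. Section 4 explains the computation, Section 5 gives examples, and Section 6 concludes. The two theorems are proved in Appendices A and B.

## 2 Main results

Fix $p,d\ge1$. The knots and the law of $(X,Y)$ may depend on $n$. The letters $c,C$ denote positive constants that do not.

On axis $a$ take any knots $0=t_{a,0}<\dots<t_{a,N_a}=1$. They divide the cube into $N=\prod_aN_a$ cells $J_j$, indexed by $j\in\prod_a\{1,\dots,N_a\}$. Our $N$ is thus the $N+1$ of Wang and Yang. Let $B_k$ be the tensor product B-splines of order $p$, normalized to sum to one. Those active on $J_j$ have indices in $I_j=j+\{0,\dots,p-1\}^d$, and $J_j^*$ is the union of their supports.

Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be the product of the marginal laws of $X$, and put

$$n_j=n\mu(J_j),\qquad M=\min_jn_j,\qquad L=\log N .$$

Our assumptions are the following.

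**(A1)** Some spline $g$ satisfies $\max_j\{n\mu(J_j^*)\}^{1/2}\sup_{J_j}|m-g|=o(L^{-1/2})$.

**(A2)** Each marginal is doubling: $\mu_a(I)\le C\mu_a(I')$ for intervals $I'\subset I\subset[0,1]$ with $|I'|\ge|I|/2>0$. The law of $X$ has a density with respect to $\mu$. This density and $\sigma$ take values in $[c,C]$.

**(A3)** $N\to\infty$.

**(A4)** $E(\varepsilon\mid X)=0$, $E(\varepsilon^2\mid X)=1$, and

$$\Delta_n=L\sup_xE\left[\varepsilon^2\min\{1,|\varepsilon|(L/M)^{1/2}\}\mid X=x\right]\to0 .$$

Assumption (A2) allows any design density within constant factors of a product of beta densities. The limit in (A4) holds in either of two cases:

$$\sup_xE(|\varepsilon|^{2+\delta}\mid X=x)\le C,\quad 0<\delta\le1,\quad M/L^{1+2/\delta}\to\infty;\tag{2.1}$$

$$\sup_xE\{\varepsilon^2\log^\theta(2+|\varepsilon|)\mid X=x\}\le C,\quad\theta>1,\quad M\ge n^c.\tag{2.2}$$

For (2.1) use $\min(1,t)\le t^\delta$. For (2.2) split the expectation at $|\varepsilon|=M^{1/4}$. Conversely, since $E(\varepsilon^2 1_{|\varepsilon|>1/2}\mid X)\ge3/4$, Assumptions (A3) and (A4) imply

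$$L^{3/2}M^{-1/2}=O(\Delta_n).\tag{2.3}$$

Write the least squares spline as $\hat m(x)=\sum_iw_i(x)Y_i$, with residuals $\hat e_i=Y_i-\hat m(X_i)$. Its conditional variance and its sandwich covariance estimate are

$$\sigma_n^2(x)=\sum_iw_i^2(x)\sigma^2(X_i),\qquad \hat C(x,x')=\sum_iw_i(x)w_i(x')\hat e_i^2 .$$

Put $\hat\sigma_n^2(x)=\hat C(x,x)$. For $p=1$ let $D=0$ and $\hat V=N$. For $p\ge2$ let $D=d$ and

$$\hat V=\int_{[0,1]^d}\left[\det\left\{\partial_x\partial_{x'}^T\log\hat C(x,x')\big|_{x'=x}\right\}\right]^{1/2}dx.\tag{2.4}$$

This is the volume appearing in the tube formula: that of the surface traced by the unit vectors $\{w_i(x)\hat e_i/\hat\sigma_n(x)\}_{i\le n}$.

**Theorem 1.** *Under (A1)–(A4), these quantities are well defined with probability tending to one, and for every real $y$,*

$$P\left[\sup_{x\in[0,1]^d}\frac{\{\hat m(x)-m(x)\}^2}{\hat\sigma_n^2(x)}\le2\log\frac{\hat V}{\pi}+(D-1)\log\frac L\pi+2y\right]\to\exp(-e^{-y}).$$

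*Hence, for $0<\alpha<1$ and $\tau_\alpha=-\log(1-\alpha)$, the band*

$$\hat m(x)\pm\hat\sigma_n(x)\left\{2\log\frac{\hat V}{\pi\tau_\alpha}+(D-1)\log\frac L\pi\right\}^{1/2}\tag{2.5}$$

*covers $m$ on the whole cube with probability tending to $1-\alpha$. Moreover, $cN\le\hat V\le CN$ with probability tending to one, and $\hat\sigma_n/\sigma_n\to1$ in probability, uniformly outside a random set of $o_p(N)$ cells.*

The next theorem shows that the exponents in (2.1) and (2.2) are sharp for this band.

**Theorem 2.** *Let $X$ be uniform, the knots equally spaced on each axis, $m=0$ and $\sigma=1$. Suppose that $N\to\infty$ and $M/L^2\to\infty$. In each case below there are error laws, depending on $n$, independent of $X$ and with mean zero and variance one, for which the coverage of (2.5) tends to zero.*

*(a) If $0<\delta\le1$ and $M=o(L^{1+2/\delta})$, they can be chosen with $E|\varepsilon|^{2+\delta}\le C$.*

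*(b) If $0<\theta<1$ and $N\ge n^c$, they can be chosen with $E\varepsilon^2\log^\theta(2+|\varepsilon|)\le C$.*

In the setting of Wang and Yang, with $m\in C^p[0,1]$, Assumption (A1) holds when $nL/N^{2p+1}\to0$. This requires logarithmically more knots than their choice $N\asymp n^{1/(2p+1)}$. Some such change is necessary: Section 5.3 shows that both of their coverage statements fail at that choice.

For $p=1$, Theorem 1 concerns independent $t$-statistics and is essentially contained in Jing, Shao and Wang (2003); see also Fan, Hall and Yao (2007). Su and Zhao (2026) and Jirak and Peer (2027) treat finitely many dependent self-normalized sums with correlations bounded away from one. For $p\ge2$ we face a continuum of such sums, with correlations arbitrarily close to one and residuals in place of errors.

## 3 Error decomposition

Put $e_i=\sigma(X_i)\varepsilon_i$ and $\sigma_i=\sigma(X_i)$. Let $b(x)$ be the vector with entries $b_k(x)=B_k(x)\{n\mu(\operatorname{supp}B_k)\}^{-1/2}$, and define

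$$G=\sum_ib(X_i)b(X_i)^T,\qquad\Omega=G^{-1}\Big\{\sum_i\sigma_i^2b(X_i)b(X_i)^T\Big\}G^{-1}.$$

Define $\hat\Omega$ in the same way, with $\hat e_i^2$ in place of $\sigma_i^2$. Their principal submatrices on $I_j$ are $\Omega_j$ and $\hat\Omega_j$. We use the maximum norm for indices and the Euclidean norm for other vectors.

**Lemma 3.1.** *Assume (A2), (A3) and $M/L\to\infty$. With probability tending to one, for every cell and every polynomial $q$ of degree at most $3(p-1)$ in each variable,*

$$cn_j\sup_{J_j}q^2\le\sum_{X_i\in J_j}q^2(X_i)\le Cn_j\sup_{J_j}q^2.\tag{3.1}$$

*When (3.1) holds, the eigenvalues of $G$ and $\Omega$ lie in $[c,C]$, and $|(G^{-1})_{kl}|+|\Omega_{kl}|\le C\rho^{2|k-l|}$ for a constant $\rho\in(0,1)$.*

From now on we condition on an arbitrary sequence of designs satisfying (3.1). Limits that hold along every such sequence also hold unconditionally.

Let $a_{ji}$ be the restriction of $G^{-1}b(X_i)$ to $I_j$. For $X_i\in J_l$, the lemma gives

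$$|a_{ji}|\le\rho^{|j-l|}\omega_{ji},\qquad\text{where }\ \omega_{ji}=C\rho^{|j-l|}n_l^{-1/2}.\tag{3.2}$$

Set

$$S_j=\sum_ia_{ji}e_i,\qquad Q_j=\sum_ia_{ji}a_{ji}^Te_i^2,\qquad\bar b(x)=\sum_kb_k(x),\qquad v(x)=\frac{b(x)}{\bar b(x)} .$$

For $x\in J_j$ we regard $v=v(x)$ as a probability vector on $I_j$. With $r_i=(m-g)(X_i)$,

$$\frac{\hat m(x)-m(x)}{\bar b(x)}=v^TS_j+v^T\sum_ia_{ji}r_i-\frac{(m-g)(x)}{\bar b(x)}=v^TS_j+o(L^{-1/2}).\tag{3.3}$$

The last estimate is uniform. It follows from (A1), because $\bar b(x)\ge\{n\mu(J_j^*)\}^{-1/2}$ and

$$\sum_i|a_{ji}||r_i|\le C\sum_l\rho^{2|j-l|}n_l^{1/2}\sup_{J_l}|m-g| .$$

Let $\xi\sim N(0,\Omega)$. We compare three fields, given on $J_j$ by

$$\hat T(x)=\frac{\hat m(x)-m(x)}{\bar b(x)(v^T\hat\Omega_jv)^{1/2}},\qquad T(x)=\frac{v^TS_j}{(v^TQ_jv)^{1/2}},\qquad Z(x)=\frac{v^T\xi_{I_j}}{(v^T\Omega_jv)^{1/2}} .$$

The first is the studentized error in Theorem 1.

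For $p\ge2$ and a positive definite matrix $\Sigma$, let $V_j(\Sigma)$ be the integral over $J_j$ of the $d$-dimensional Jacobian of $x\mapsto\Sigma^{1/2}v/|\Sigma^{1/2}v|$. For $p=1$ let $V_j=1$. Then $\hat V=\sum_jV_j(\hat\Omega_j)$. Put

$$V=\sum_jV_j(\Omega_j),\qquad\lambda=\lambda_n(y)=2\log(V/\pi)+(D-1)\log(L/\pi)+2y .$$

Constants below may depend on the fixed number $y$.

**Proposition 3.1.** *Under (A2), (A3) and (3.1), we have $cN\le V\le CN$ and*

$$P(\sup Z^2\le\lambda)\to\exp(-e^{-y}),\qquad P(\sup Z\le\lambda^{1/2})\to\exp(-e^{-y}/2).$$

*Also $P(\sup_{J_j}Z^2>\lambda)\le C/N$ for every $j$.*

To isolate large errors, let $O_j=\{i:\omega_{ji}|e_i|>L^{-1/2}\}$. Call $J_j$ *clean* if $O_j$ is empty, and *contaminated* otherwise. There may be many contaminated cells, but the next result shows that they do not produce the maximum.

**Proposition 3.2.** *Under (A2)–(A4), $P(\sup T^2\le\lambda)\to\exp(-e^{-y})$. The number of contaminated cells is $o_p(N)$, and with probability tending to one $T^2\le\lambda$ on all of them.*

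**Proposition 3.3.** *Under (A1)–(A4), $\hat T^2\le T^2+o_p(1)$ uniformly on the cube. Uniformly over clean cells, $\hat T^2=T^2+o_p(1)$ and $\hat\Omega_j=\Omega_j+o_p(1)$. Finally, $\hat V/V\to1$ in probability.*

The proofs use two published probability results. The first is a consequence of Theorem 2.1 of Jing, Shao and Wang (2003). We write $\bar\Phi$ for the standard normal upper tail.

**Theorem 3.1.** *Let $\chi_i$ be independent and centered, with $B^2=\sum E\chi_i^2\in(0,\infty)$. For $x\ge0$ put*

$$\Delta(x)=(1+x)^2B^{-2}\sum_iE\big[\chi_i^2\min\{1,(1+x)|\chi_i|/B\}\big].$$

*There is an absolute constant $A$ such that, if $x^2\max E\chi_i^2\le B^2$ and $\Delta(x)\le(1+x)^2/A$, then*

$$P\Big\{\Big|\sum\chi_i\Big|>x\Big(\sum\chi_i^2\Big)^{1/2}\Big\}\le2\bar\Phi(x)e^{A\Delta(x)}.$$

The second is from Theorem 1 of Arratia, Goldstein and Gordon (1989).

**Theorem 3.2.** *Consider finitely many events $E_k$. Suppose each has a neighborhood $\mathcal N_k\ni k$ and is independent of the family $\{E_l:l\notin\mathcal N_k\}$. Then*

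$$\Big|P(\text{no }E_k\text{ occurs})-e^{-\sum P(E_k)}\Big|\le\sum_k\sum_{l\in\mathcal N_k}P(E_k)P(E_l)+\sum_k\sum_{l\in\mathcal N_k\setminus\{k\}}P(E_k\cap E_l).$$

## 4 Implementation

### 4.1 Implementing the exact band

Fit the regression in a B-spline basis and compute the sandwich covariance $\hat\Omega$ of its coefficients. The band does not depend on the scaling of the basis, so $\mu$ need not be known. No density estimate, variance smoother or simulation is required. The integral (2.4) is evaluated cell by cell from the blocks $\hat\Omega_j$. For linear splines in one variable, each cell traces an arc of a great circle, and

$$\hat V=\sum_{j=1}^N\arccos\frac{\hat\Omega_{j,j+1}}{(\hat\Omega_{j,j}\hat\Omega_{j+1,j+1})^{1/2}} .$$

### 4.2 Implementing a conservative band

For $d=1$ and $p\ge2$, the integration can be avoided, because

$$\hat V\le\pi(N+p-2).$$

We use the relation between length and random zeros described by Edelman and Kostlan (1995). Take a spline with $N(0,\hat\Omega)$ coefficients. The angle between two points of the curve in (2.4) is $\pi$ times the probability that this spline has opposite signs at the two arguments. A spline with $N+p-1$ coefficients changes sign at most $N+p-2$ times. Summing along a partition and refining it proves the bound.

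Since $\tau_\alpha>\alpha$, the Wang–Yang multiplier $(2L-2\log\alpha)^{1/2}$, applied to $\hat\sigma_n$, is therefore asymptotically conservative in one variable for every order and every knot sequence satisfying (A1)–(A4).

## 5 Examples

Throughout this section $d=1$.

### 5.1 Equally spaced knots

Assume (A1)–(A4), $p\ge2$ and equal spacing. Suppose the design density $f$ and the function $\sigma$ are fixed, positive and continuous. Then $\hat V/N$ tends in probability to a constant $\kappa_p$ that depends only on $p$.

To see this, use the basis $(N/n)^{1/2}B_k$ and let $\Gamma=(N\int B_kB_l)$. Let $F$ and $\Sigma$ be diagonal, with the values of $f$ and $\sigma^2$ at a point of each support. Bernstein's inequality shows that $G=F\Gamma+o_p(1)$ in operator norm, and that the middle factor of $\Omega$ is $F\Sigma\Gamma+o_p(1)$. By uniform continuity, powers of $F$ and $\Sigma$ commute with the banded matrix $\Gamma$ up to $o(1)$. Hence each $\Omega_j$ is a scalar multiple of the corresponding block of $\Gamma^{-1}$, up to a uniform $o_p(1)$. By the Neumann series, blocks far from the ends converge to a block of the inverse of the doubly infinite Toeplitz Gram matrix. Lemma A.3 and Proposition 3.3 now give the claim.

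For $p=2$ that inverse has entries $\sqrt3(\sqrt3-2)^{|k-l|}$, so

$$\kappa_2=\arccos(\sqrt3-2)\approx1.8421 .$$

The band with the Wang–Yang multiplier and $\hat\sigma_n$ thus has limiting coverage $\exp(-\kappa_2\alpha/\pi)$. This equals $0.971$ for $\alpha=0.05$ and $0.994$ for $\alpha=0.01$. Their simulation at $n=10000$, with a different variance estimate, gave $0.976$ and $0.994$.

### 5.2 Graded knots

Let $X$ be uniform, $m(x)=\sqrt x$ and $p=2$. With equal spacing, the approximation error on the first cell is of order $N^{-1/2}$, so (A1) requires $nL/N^2\to0$.

Now take $t_j=(j/N)^2$, for which the mesh ratio is $2N-1$. Linear interpolation has error $\{4N(2j-1)\}^{-1}$ on $J_j$, and $\mu(J_j^*)\le Cj/N^2$. Thus (A1) holds as soon as $nL/N^4\to0$, and $M=n/N^2$. Under the moment bound in (2.2), an exact band needs only about $n^{1/4}$ graded knots, against about $n^{1/2}$ equally spaced ones.

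### 5.3 The roles of bias and studentization

Let $X$ be uniform, $\sigma=1$, and the knots equally spaced.

First take normal errors, $m(x)=x^p$ and $N\asymp n^{1/(2p+1)}$. On each cell, minus the conditional bias is a monic polynomial of degree $p$. At some $x_j\in J_j$ its modulus is therefore at least $cN^{-p}\ge c'\sigma_n(x_j)$. Multiply $Z(x_j)$ by the sign of the bias and retain every $\lceil CL\rceil$-th cell. By Step 1 of Section A.2, these variables are within $o_p(1)$ of independent standard normals, whose maximum is $(2L)^{1/2}+o_p(1)$. Consequently

$$\sup|\hat m-m|/\sigma_n\ge(2L)^{1/2}+c'+o_p(1).$$

Both bands in the theorems of Wang and Yang have half-width $\sigma_n(x)\{(2L)^{1/2}+o_p(1)\}$ here, by their Lemma 3.1. Their coverage therefore tends to zero. In the manuscript version of their proofs, the bias is multiplied by $(nh)^{-1/2}$ where $(nh)^{1/2}$ is needed, with $h=1/N$.

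Next take $m=0$ and symmetric errors with $P(|\varepsilon|>t)\asymp t^{-q}$, $q>2$, and let $ML=o(n^{2/q})$. We have $w_i(X_i)/\sigma_n(X_i)\ge cM^{-1/2}$, and $\max|e_i|$ is of order $n^{1/q}$. Lévy's inequality for symmetric summands gives

$$\liminf P(\sup|\hat m|/\sigma_n>AL^{1/2})\ge1/2\quad\text{for every }A.$$

So in this range the error standardized by its true standard deviation cannot be uniformly coupled to $Z$. Theorem 1 still applies, for instance whenever $M\ge n^c$.

## 6 Conclusions

Under (A1)–(A4), one formula gives an exact band for all fixed orders and dimensions. The knot placement, design and heteroscedasticity enter its critical value only through $\hat V$.

We have not proved a rate for the coverage error, and Gumbel approximations can converge slowly. The results do not cover knots selected from the responses or a bias that violates (A1). The boundary cases $M\asymp L^{1+2/\delta}$ and $\theta=1$ are not decided by (2.1), (2.2) and Theorem 2.

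## APPENDIX A: PROOF OF THEOREM 1

### A.1 Preliminaries

The standard B-spline facts used here are in de Boor (2001).

**Proof of Lemma 3.1.** Divide each cell into $R^d$ congruent boxes. By Markov's inequality for polynomials, $R$ can be fixed so that every $q$ in question has $|q|\ge\frac12\sup_{J_j}|q|$ throughout one of them. By (A2), the expected count of each box lies between $cn_j$ and $Cn_j$. Chernoff's bound gives (3.1) with probability at least $1-CNe^{-cM}$.

Let $\phi=\sum\beta_kB_k$. On each cell, $|\phi|\le\max_{k\in I_j}|\beta_k|$, which gives $G\le CI$.

For the lower bound, let $J$ be the largest cell in $\operatorname{supp}B_k$. Each side of $J$ is at least $1/p$ of the corresponding side of the support. Hence $\mu(J)\ge c\mu(\operatorname{supp}B_k)$. In one variable, the de Boor–Fix formula expresses $\beta_k$ as a combination of the derivatives $\phi^{(l)}$, $l<p$, at an interior point of $J$, with coefficients at most $C|\operatorname{supp}B_k|^l$. Apply it on each axis and use Markov's inequality to get $|\beta_k|\le C\sup_J|\phi|$. A cell is used for at most $p^d$ indices, so $G\ge cI$.

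Since $G$ has bounded bandwidth, the Neumann series $G^{-1}=C^{-1}\sum_{l\ge0}(I-G/C)^l$ gives geometric decay of its entries, as in Demko, Moss and Smith (1984). The statements for $\Omega$ follow after increasing $\rho$. □

The next lemma removes the dependence on the mesh ratio.

**Lemma A.1.** *Let $d=1$, $p\ge2$ and $K=N+p-1$. The map $s(x)=\sum_kkv_k(x)$ is an increasing homeomorphism of $[0,1]$ onto $[1,K]$, and it takes $J_j$ into $[j,j+p-1]$. As a function of $s$, the vector $v$ satisfies*

$$c\min(1,|s-s'|)\le|v(s)-v(s')|\le C|s-s'|,\tag{A.1}$$

*and $dv/ds$ has total variation at most $C$ on each interval of length one. The constants depend only on $p$.*

**Proof.** Total positivity of B-splines gives $v_l(x)v_{l'}(x')\ge v_l(x')v_{l'}(x)$ for $l<l'$ and $x<x'$. Sum this over $l<k\le l'$. It follows that $F_k=\sum_{l\ge k}v_l$ is nondecreasing.

Now $s=\sum_kF_k$ is continuous, with $s(0)=1$ and $s(1)=K$. If it were constant on an interval, then $v$ would be constant there. This contradicts the local linear independence of the $p\ge2$ active B-splines. The inclusion for $J_j$ is immediate.

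The increments of the $F_k$ have one sign and add up to the increment of $s$. Hence $\sum_k|v_k(s)-v_k(s')|\le2|s-s'|$. If $v(s)$ and $v(s')$ have disjoint supports, their distance is at least $c$. If both supports contain $k_0$, then

$$|s-s'|=\Big|\sum_{|k-k_0|<p}(k-k_0)\{v_k(s)-v_k(s')\}\Big|\le C|v(s)-v(s')| .$$

This proves (A.1).

On a cell, $dv_k/ds=v_k'(x)/s'(x)$ is a rational function of $x$ whose degree is bounded in terms of $p$. It has boundedly many monotone pieces and modulus at most two. Since $v_k$ lives on at most $p$ cells, its derivative has total variation at most $C$, including the jumps. Finally, $v_k(s)=0$ unless $|s-k|<p$. □

For general $d$, the vector $v$ is the tensor product of its univariate versions, because $\mu$ is a product measure. We use the parameter $s=(s_1,\dots,s_d)$. It ranges over a box $\mathcal S$ with sides at least one and volume $\prod_a(N_a+p-2)\asymp N$. Inequality (A.1) remains true, since each univariate factor is a marginal of $v$ and $v$ has at most $p^d$ nonzero entries. Let $\nu_a$ be Lebesgue measure plus the variation measure of the derivative of the $a$-th factor.

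**Lemma A.2.** *For $0<\eta\le1$ there is a set $\mathcal E_j(\eta)$ of at most $C\eta^{-D}$ vectors in the closure of $v(J_j)$ such that, for all $S$ and all $cI\le Q\le CI$,*

$$\sup_{v\in v(J_j)}\frac{(v^TS)^2}{v^TQv}\le\max_{v\in\mathcal E_j(\eta)}\frac{(v^TS)^2}{v^TQv}+C\eta^2|S|^2 .$$

**Proof.** For $p=1$ there is only one vector. Otherwise, cut each side of $s(J_j)$ into at most $C/\eta$ intervals whose interiors have $\nu_a$-measure at most $\eta$. Take the values of $v$ at the resulting vertices.

On each interval, the univariate factor is within $C\eta^2$ of its linear interpolant. So each $v$ is within $C\eta^2$ of a convex combination $\bar v=\sum\beta_lv^{(l)}$ of vertex values lying within $C\eta$ of one another. Let $t\le C|S|^2$ be the maximum over the vertices. Then

$$(\bar v^TS)^2\le t\sum_l\beta_lv^{(l)T}Qv^{(l)}\le t(\bar v^TQ\bar v+C\eta^2).$$

The ratio in the lemma is $C|S|^2$-Lipschitz on the simplex, which completes the proof. □

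**Lemma A.3.** *For every positive definite $\Sigma$, $V_j(\Sigma)\le C$. If $(1-\eta)\Sigma\le\Sigma'\le(1+\eta)\Sigma$ with $\eta\le1/2$, then $V_j(\Sigma')=\{1+O(\eta)\}V_j(\Sigma)$.*

**Proof.** Assume $p\ge2$ and write $\gamma=P/|P|$, where $P=\Sigma^{1/2}b_{I_j}$ is polynomial on the cell. By the Cauchy–Binet formula, the Jacobian is at most $\sum_I|\det\partial\gamma_I|$, where $I$ runs over sets of $d$ coordinates.

By the area formula, each term integrates to the integral over $z\in[-1,1]^d$ of the number of nonsingular solutions of $\gamma_I(x)=z$. Each of these gives a nonsingular solution of the polynomial system $P_I(x)=tz$, $t^2=|P(x)|^2$. Bézout's theorem bounds their number in terms of $p$ and $d$.

The second assertion follows from

$$|d\gamma|^2=\min_t\frac{(dv-tv)^T\Sigma(dv-tv)}{v^T\Sigma v}.\qquad\square$$

### A.2 The Gaussian field

We use the double sum method; see Piterbarg (1996). In this subsection $z$ is a standard normal vector.

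**Lemma A.4.** *Let $\mathcal U$ be a compact set of unit vectors spanning a space of bounded dimension, all within $A/u$ of some $\gamma_0\in\mathcal U$. Let $W$ be the projection of $u\,\mathcal U$ onto $\gamma_0^\perp$. For fixed $A$, uniformly as $u\to\infty$,*

$$P\Big(\max_{\gamma\in\mathcal U}\gamma^Tz>u\Big)=\bar\Phi(u)\{H(W)+o(1)\},$$

*where $H(W)=E\exp\max_{w\in W}(w^Tz-|w|^2/2)\le C(A)$.*

**Proof.** We may take $z$ in the span of $\mathcal U$. Split it into independent parts $z_0=\gamma_0^Tz$ and $z'\perp\gamma_0$. Then $\gamma^Tz=(1-|w|^2/u^2)^{1/2}z_0+w^Tz'/u$. The event is therefore $z_0>u-t/u$, where $t$ depends only on $z'$ and

$$t=\max_{w\in W}(w^Tz'-|w|^2/2)+O\{(1+|z'|)u^{-2}\}.$$

The ratio $\bar\Phi(u-t/u)/\bar\Phi(u)$ tends to $e^t$ locally uniformly and is at most $e^{2|t|}$ for $u\ge1$. Since $|t|\le C(A)(1+|z'|)$ and the dimension is bounded, dominated convergence applies uniformly. □

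**Proof of Proposition 3.1.** Put $u=\lambda^{1/2}$. Once $V\asymp N$ is known, substitution gives

$$2V(2\pi)^{-D/2}u^D\bar\Phi(u)\to e^{-y},\qquad NL^{(D-1)/2}e^{-\lambda/2}\le C.\tag{A.2}$$

For $p=1$ the field consists of $N$ independent standard normals, and (A.2) suffices. Let $p\ge2$.

*Step 1: geometry and dependence.* Write $Z=\gamma(s)^Tz$ with $\gamma=\Omega^{1/2}v/|\Omega^{1/2}v|$. Then

$$c\min(1,|s-s'|)\le|\gamma(s)-\gamma(s')|\le C|s-s'|,\qquad|\gamma(s)+\gamma(s')|\ge c.\tag{A.3}$$

Indeed, $\Omega^{-1/2}\gamma=\beta v$ with $\beta\in[c,C]$. Summing coordinates gives $|\beta-\beta'|\le C|\beta v-\beta'v'|$, and hence $|v-v'|\le C|\gamma-\gamma'|$. Now use (A.1). The last bound holds because $v$ and $v'$ are nonnegative.

The singular values of $\partial\gamma$ thus lie in $[c,C]$ almost everywhere, and $V\asymp N$.

Set to zero the entries of $\Omega$ with $|k-l|>C_1L$. For a large constant $C_1$, this changes $\Omega$ and $\Omega^{1/2}$ by $O(N^{-2})$ in operator norm. It changes $Z$ uniformly by $O_p(N^{-1})$, and $V$ by a factor $1+o(1)$. In proving the two limits we may therefore assume that parts of the field at distance more than $CL$ are independent.

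*Step 2: small cubes.* Cover $\mathcal S$ by a lattice of cubes of side $1/u$, intersected with $\mathcal S$. On each cube $\gamma$ spans a space of bounded dimension. By Lemma A.4, the probability that $|Z|$ exceeds $u$ there is at most $C\bar\Phi(u)$. This also holds for the original $\Omega$. A cell meets at most $Cu^d$ cubes, which proves the bound $C/N$.

For two cubes $B,B'$ at distance $\varrho$ and signs $\iota,\iota'$, we claim that

$$P\Big(\max_B\iota Z>u,\ \max_{B'}\iota'Z>u\Big)\le C\bar\Phi(u)e^{-cu^2\min(\varrho^2,1)},\tag{A.4}$$

where $\varrho$ may be replaced by one if the signs differ.

Let $\kappa$ be the largest norm of $\iota\gamma(s)+\iota'\gamma(s')$ over $B\times B'$. By (A.3), $\kappa^2\le4-c\min(\varrho^2,1)$, with the same convention. On the event in (A.4), one of these vectors has inner product more than $2u$ with $z$. If $\kappa\le1$, bounded dimension gives probability at most $Ce^{-u^2}$. If $\kappa>1$, the normalized vectors form a set of diameter $O(1/u)$, and Lemma A.4 gives the bound $C\bar\Phi(2u/\kappa)$. Both bounds imply (A.4).

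*Step 3: blocks.* Fix a large integer $A$. Group the cubes into tiles of side $(A^2+A)/u$. In each tile take the corner block of side $A^2/u$, so that different blocks are at least $A/u$ apart. Keep a block if its tile lies in $\mathcal S$ and each side of the tile has $\nu_a$-measure at most $u^{-1/2}$.

On axis $a$, Lemma A.1 shows that this discards $O(N_au^{1/2})$ intervals out of a number of order $N_au/A^2$. The part of $\mathcal S$ outside the kept blocks is thus covered by $\{C/A+o(1)\}Nu^d$ cubes. It contains an exceedance with probability at most $C/A+o(1)$.

On a kept block, $\partial\gamma$ varies by $o(1)$. The set $W$ of Lemma A.4 is then within Hausdorff distance $o(1)$ of a $d$-dimensional parallelepiped $W_0$. This is the image of a cube of side $A^2$ under a map with singular values in $[c,C]$. Its volume is $\{1+o(1)\}u^d$ times the integral of the Jacobian over the block. Dominated convergence gives $H(W)=H(W_0)+o(1)$. Completing the square, as for the Wills functional (Vitale, 1996), gives

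$$H(W_0)=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{-\operatorname{dist}(t,W_0)^2/2}dt=(2\pi)^{-d/2}\operatorname{vol}(W_0)\{1+O(A^{-2})\}.$$

Consider the events $\{\max\iota Z>u\}$, one for each kept block and sign. By (A.2), their probabilities sum to $e^{-y}+O(1/A)+o(1)$.

*Step 4: Poisson approximation.* Apply Theorem 3.2 with neighborhoods of radius $CL$. Its first error term is $O\{(Lu)^d\bar\Phi(u)\}=o(1)$. By (A.4), the second is at most

$$CNu^d\bar\Phi(u)\Big\{\sum_{k\in\mathbb Z^d,\ |k|\ge A}e^{-c|k|^2}+(Lu)^de^{-cu^2}\Big\}\le Ce^{-cA^2}+o(1).$$

This includes opposite signs on the same block. Let $n\to\infty$ and then $A\to\infty$. Using only the positive sign gives the one-sided limit. □

### A.3 The self-normalized field

Let $z_i$ be independent standard normals, independent of the errors. A *hybrid* is a sequence $\zeta$ in which each $\zeta_i$ is $e_i$ or $\sigma_iz_i$, according to a nonrandom choice. By (A4) and (2.3),

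$$LE\big[\zeta_i^2\min\{1,|\zeta_i|(L/M)^{1/2}\}\big]\le C\Delta_n.\tag{A.5}$$

Call an array $(a_i,\omega_i)$ *admissible* if the vectors $a_i$ have bounded dimension and

$$|a_i|\le\omega_i\le CM^{-1/2},\qquad\sum\omega_i^2\le C,\qquad\sum a_ia_i^T\ge cI.$$

The arrays $(a_{ji},\omega_{ji})$ are admissible, since $\sum_ia_{ji}a_{ji}^T$ is a principal submatrix of $G^{-1}$. So are the scalar arrays $(v^Ta_{ji},\omega_{ji})$ for probability vectors $v$. Deleting at most $L$ terms preserves admissibility for large $n$, because $L/M\to0$.

For a scalar admissible array, apply Theorem 3.1 to $\chi_i=a_i\zeta_i$. If $x^2\le3L$, then (A.5) gives $\Delta(x)\le C(1+x)^2\Delta_n/L$, and $x^2\max E\chi_i^2\le CL/M$. So for large $n$,

$$P\Big\{\Big(\sum a_i\zeta_i\Big)^2>t\sum a_i^2\zeta_i^2\Big\}\le C(1+t)^{-1/2}e^{-t/2},\qquad0\le t\le3L.\tag{A.6}$$

**Lemma A.5.** *For an admissible array and a hybrid, let $O=\{i:\omega_i|\zeta_i|>L^{-1/2}\}$ and*

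$$\bar S=\sum_{i\notin O}a_i\zeta_i,\qquad\bar Q=\sum_{i\notin O}a_ia_i^T\zeta_i^2.$$

*Then $E|O|\le C\Delta_n$. For each fixed $\kappa>0$, with probability $1-O(N^{-2})$,*

$$|O|\le L,\qquad|\bar S|^2\le CL,\qquad\Big\|\bar Q-\sum\sigma_i^2a_ia_i^T\Big\|\le\kappa.\tag{A.7}$$

**Proof.** Put $x_i=L^{1/2}\omega_i|\zeta_i|$. By (A.5), $\sum E\min(x_i^2,x_i^3)\le C\Delta_n$. This bounds $E|O|$ and gives $Ee^{2|O|}\le C$, which proves the first bound in (A.7).

It also gives $|E\bar S|\le C\Delta_nL^{-1/2}$. The terms of $\bar S$ are independent, bounded by $L^{-1/2}$, and have total variance at most $C$. Bernstein's inequality gives the second bound.

An entry of $L\bar Q$ is a sum of independent terms bounded by one, with total second moment at most $C\Delta_n$. Its mean differs from the untruncated mean by at most $C\Delta_n$. Its centered moment generating function is therefore bounded at each fixed argument. Exponential Markov inequalities at the arguments $\pm C/\kappa$ give the third bound. □

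By the Cauchy–Schwarz inequality, for every $v$ with $v^T\bar Qv>0$,

$$\frac{(\sum v^Ta_i\zeta_i)^2}{\sum(v^Ta_i)^2\zeta_i^2}\le\frac{(v^T\bar S)^2}{v^T\bar Qv}+|O|.\tag{A.8}$$

For small $\kappa$, the right side is at most $CL$ under (A.7). This deletion inequality is also used, for finite families, by Jirak and Peer (2027) and in arXiv:2612.20356. The latter combines it with Lindeberg interpolation. The comparison of smoothed maxima goes back, in high-dimensional statistics, to Chernozhukov, Chetverikov and Kato (2013).

**Proof of Proposition 3.2.** The expected number of contaminated cells is at most $CN\Delta_n$. Let $\mathcal G$ be the event that (A.7) holds for the actual errors and all arrays $(a_{ji},\omega_{ji})$, with a small fixed $\kappa$. Then $P(\mathcal G)\to1$. On $\mathcal G$ we have $Q_j\ge cI$ for all $j$, and $\sup T^2\le CL$.

*Step 1: contaminated cells.* Suppose that $\mathcal G$ holds, that $O_j=\mathcal A$ has $q\ge1$ elements, and that $\sup_{J_j}T^2>\lambda$. Then $q\le L$. By (A.8) and Lemma A.2, for some $v\in\mathcal E_j(L^{-1/2})$ the squared self-normalized sum with $\mathcal A$ deleted exceeds $\lambda-q-C\ge L/2$.

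For fixed $\mathcal A$, this last event is independent of $\{\mathcal A\subset O_j\}$. Also,

$$\sum_{|\mathcal A|=q}P(\mathcal A\subset O_j)\le\frac{(C\Delta_n)^q}{q!} .$$

By (A.6) and (A.2), the probability that $\mathcal G$ holds and some contaminated cell has an exceedance is at most

$$CNL^{(D-1)/2}e^{-\lambda/2}\sum_{q\ge1}\frac{(Ce^{1/2}\Delta_n)^q}{q!}=O(\Delta_n).$$

*Step 2: a smooth functional.* Fix $0<\eta\le1$. Let $k$ run over the pairs $(j,v)$ with $v\in\mathcal E_j(\eta L^{-1/2})$. There are at most $C_\eta NL^{D/2}$ of them. Write $w_{ki}=v^Ta_{ji}$, and for fixed $\beta>1$ set

$$U_k(\zeta)=\frac{(\sum_iw_{ki}\zeta_i)^2}{L^{-2}+\sum_iw_{ki}^2\zeta_i^2},\qquad\psi(t)=\frac1{1+e^{\beta(\lambda-t)}},\qquad F(\zeta)=\exp\Big\{-\beta\sum_k\psi(U_k)\Big\}.$$

Integrating (A.6) gives

$$E\psi(U_k)\le E\min(1,e^{U_k-\lambda})\le CL^{-1/2}e^{-\lambda/2}\le\frac C{NL^{D/2}}.\tag{A.9}$$

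Here $C$ does not depend on $\beta$, and the bound remains true with one term deleted.

*Step 3: replacing one error.* In this step constants may depend on $\beta$ and $\eta$. Fix $i$, condition on the other variables, and write $t$ for the value of $\zeta_i$. Put

$$R_k^2=L^{-2}+\sum_{l\ne i}w_{kl}^2\zeta_l^2,\qquad H_k=\psi(U_k)\big|_{t=0},\qquad x_k=L^{1/2}|w_{ki}t|/R_k .$$

With $r=w_{ki}t/R_k$, we have $U_k=\tau(r)^2$, where

$$\tau(r)=\frac{\tau(0)+r}{(1+r^2)^{1/2}},\qquad\tau'=\frac1{(1+r^2)^{1/2}}-\frac{r\tau}{1+r^2}.$$

Since $\tau(r)^2\le\tau(0)^2+1$, we always have $\psi(U_k)\le e^\beta H_k$.

For $|r|\le L^{-1/2}$, the differential equation gives $|\tau'|\le1+|\tau|L^{-1/2}$ and $|\tau''|+|\tau'''|\le C(1+|\tau|)$. Thus $|d^qU_k/dr^q|\le CL^{q/2}(1+U_k/L)$ for $q=1,2,3$. Moreover $|\psi^{(q)}|\le C\psi(1-\psi)$, and $\{1-\psi(U)\}(1+U/L)^3\le C$ for $U\ge0$ because $\lambda\le3L$. Hence

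$$|d^q\psi(U_k)/dr^q|\le CL^{q/2}H_k,\qquad|r|\le L^{-1/2},\quad q=1,2,3.$$

Let $h_k=\psi(U_k)-H_k$, and let $c_{k1}t+c_{k2}t^2$ be its second-order Taylor polynomial at $t=0$. Use Taylor's theorem when $x_k\le1$, and the bound $|h_k|\le CH_k$ otherwise. For all $t$ we obtain

$$|h_k|\le CH_k\min(1,x_k),\qquad|c_{k1}t|\le CH_kx_k,$$

$$|h_k-c_{k1}t|\le CH_k\min(x_k,x_k^2),\qquad|h_k-c_{k1}t-c_{k2}t^2|\le CH_k\min(x_k^2,x_k^3).$$

Put $\Psi=\sum H_k$, $h=\sum h_k$ and $\Theta=\sum H_k\min(x_k^2,x_k^3)$. Then $|h|\le C\Psi$, and Hölder's inequality gives $|h|^3\le C\Psi^2\Theta$. It follows that

$$\big|e^{-\beta(\Psi+h)}-e^{-\beta\Psi}(1-\beta h+\beta^2h^2/2)\big|\le C\Theta .$$

Indeed, if $|h|\le\Psi/2$, the left side is at most $Ce^{-\beta\Psi/2}|h|^3$. Otherwise $\Psi\le C\Theta$, and the left side is at most $C\Psi$ because $\Psi+h\ge0$.

Next, $|h-t\sum c_{k1}-t^2\sum c_{k2}|\le C\Theta$. Chebyshev's inequality for similarly ordered sequences gives

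$$\Big|h^2-t^2\Big(\sum c_{k1}\Big)^2\Big|\le C\Big\{\sum H_k\min(x_k,x_k^2)\Big\}\Big(\sum H_kx_k\Big)\le C\Psi\Theta .$$

Since $\Psi e^{-\beta\Psi}\le1$, the functional $F$ is a quadratic polynomial in $t$ plus $O(\Theta)$.

The polynomial has the same mean for $t=e_i$ and $t=\sigma_iz_i$. For either choice, (A.5) gives

$$E\Theta\le C\Delta_n\sum_kw_{ki}^2E\{H_k\max(1,R_k^{-3})\}.$$

We have $R_k\ge1/L$, and $P(R_k<c)=O(N^{-2})$ by Lemma A.5. By (A.9), the last expectation is at most $C/(NL^{D/2})+CL^3N^{-2}$. Replace the errors one at a time and sum over $i$. Since $\sum_iw_{ki}^2\le C$,

$$|EF(e)-EF(\sigma z)|\le C\Delta_n\to0.\tag{A.10}$$

*Step 4: removing the smoothing.* Fix $a>0$. If $\max U_k>\lambda$, then $F\le e^{-\beta/2}$. If $\max U_k\le\lambda-a$, then

$$1-F\le\beta e^{-(\beta-1)a}\sum_k\min(1,e^{U_k-\lambda}).$$

Use (A.9) and (A.10), and let $n\to\infty$ and then $\beta\to\infty$. For every $y$ this gives

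$$P\{\max U_k(e)\le\lambda-a\}\le P\{\max U_k(\sigma z)\le\lambda\}+o(1),\tag{A.11}$$

and the same inequality with $e$ and $\sigma z$ exchanged.

Realize $\xi$ as $G^{-1}\sum b(X_i)\sigma_iz_i$. With probability tending to one, $\max_j|\xi_{I_j}|^2\le CL$. Bernstein's inequality and (2.3) give

$$\max_k\Big|\sum_iw_{ki}^2\sigma_i^2(z_i^2-1)\Big|=O_p\{(L/M)^{1/2}\}=o_p(1/L).$$

By Lemma A.2, $\max U_k(\sigma z)$ therefore differs from $\sup Z^2$ by at most $C\eta^2+o_p(1)$.

For the actual errors, $\max U_k(e)\le\sup T^2$. On $\mathcal G$, Lemma A.2 gives $T^2\le\max U_k(e)+C\eta^2+o(1)$ on every clean cell. In both comparisons $C$ is independent of $\eta$. Combine these facts with Step 1, (A.11) and Proposition 3.1, and let $a,\eta\to0$. □

### A.4 Variance calculation and proof of Theorem 1

**Proof of Proposition 3.3.** For each cell $J_l$, consider the monomials of degree at most $3(p-1)$ in each variable, in coordinates that map $J_l$ to the unit cube. Evaluate them at $X_i\in J_l$ and multiply by $n_l^{-1/2}$. By (3.1), this array is admissible with $\omega_i=Cn_l^{-1/2}$. Lemma A.5 and (A.8) show that, with probability tending to one,

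$$\Big|\sum_{X_i\in J_l}q(X_i)e_i\Big|^2\le CL\sum_{X_i\in J_l}q^2(X_i)e_i^2\tag{A.12}$$

for all $l$ and all such polynomials $q$ simultaneously. Work on the intersection of this event with $\mathcal G$.

Let $\phi=\hat m-g$, so that $\hat e_i=e_i+r_i-\phi(X_i)$. Fix $j$ and any unit vector $v$ on $I_j$. The function $w(x)=v^T\{G^{-1}b(x)\}_{I_j}$ is a spline, with $w(X_i)=v^Ta_{ji}$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to sums over the sample. Then

$$\|we\|^2=v^TQ_jv\ge c,\qquad\|w\hat e\|^2=v^T\hat\Omega_jv .$$

Apply (A.12) to $q=w^2\phi$, and bound $\sup_{J_l}|w\phi|$ by (3.1). Summing over cells with the Cauchy–Schwarz inequality gives

$$|\langle we,w\phi\rangle|\le C(L/M)^{1/2}\|we\|\,\|w\phi\|.$$

Consequently,

$$(1-CL/M)\|we\|^2\le\|w(e-\phi)\|^2\le(1+CL/M)\|we\|^2+2\|w\phi\|^2.\tag{A.13}$$

By (A1) and (2.3), $\|wr\|=o(M^{-1/2})=o(1/L)$. Thus $\hat\Omega_j\ge\{1-o(1/L)\}Q_j$ for every cell. In particular, all these blocks are positive definite.

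Now let $J_j$ be clean. For any $l$ and $i$,

$$|a_{li}e_i|\le\omega_{li}|e_i|\le\rho^{-|j-l|}\omega_{ji}|e_i|\le\rho^{-|j-l|}L^{-1/2}.$$

Add the at most $L$ terms in $O_l$ to the truncated sum in (A.7). This gives $|S_l|\le CL^{1/2}\rho^{-|j-l|}$. The coefficients of $\phi$ on $I_l$ are $S_l+o(1)$, and $\sum_{X_i\in J_l}|b(X_i)|^2\le C$. By (3.2),

$$\|w\phi\|^2\le\frac CM\sum_l\rho^{4|j-l|}(1+|S_l|^2)\le\frac{CL}M .$$

So (A.13) also gives $\hat\Omega_j\le\{1+o(1/L)\}Q_j$ on clean cells. These two matrix bounds, (3.3) and $\sup T^2\le CL$ prove both assertions about $\hat T$.

On clean cells $Q_j$ equals its truncated version. Since $\kappa$ in Lemma A.5 is arbitrary, $\hat\Omega_j=\Omega_j+o_p(1)$ uniformly over them. By Lemma A.3, their volumes agree up to a uniform factor $1+o_p(1)$. The other $o_p(N)$ cells each contribute at most $C$ to $V$ and to $\hat V$. As $V\asymp N$, we obtain $\hat V/V\to1$. □

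**Proof of Theorem 1.** By Proposition 3.2, the supremum of $T^2$ over the cube and its supremum over clean cells have the same limit law. By Proposition 3.3, $\sup\hat T^2$ lies between them, up to $o_p(1)$. The limit law is continuous, and $\log\hat V-\log V=o_p(1)$. This proves the displayed limit. Taking $y=-\log\tau_\alpha$ gives (2.5). The remaining assertions follow from Propositions 3.1–3.3. □

## APPENDIX B: PROOF OF THEOREM 2

### B.1 Preliminaries

Here $n_j=M$ for all $j$. Lemma 3.1, Lemma A.3 and Proposition 3.1 apply, since none of them uses (A4). We use them with $\Omega=G^{-1}$.

Let $a=a_n\to\infty$ with $a^3\le L$, and put $\kappa=a(ML)^{-1/2}$. Take

$$e_i=z_i+\kappa-\chi_i,\qquad P(\chi_i=\kappa aM)=1-P(\chi_i=0)=\frac1{aM},$$

where all variables are independent and the $z_i$ are standard normal. These errors are centered, and $E\chi_i^2=a^3/L\le1$. Rescaling them to unit variance does not affect coverage.

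In case (a), $E\chi_i^{2+\delta}=a^{3+2\delta}M^{\delta/2}L^{-1-\delta/2}$ is bounded if $a$ grows slowly enough. In case (b), $E\chi_i^2\log^\theta(2+\chi_i)\le Ca^3L^{\theta-1}$ is bounded for $a=\log L$. So the required moment bounds hold.

### B.2 Proof of Theorem 2

We show that most cells feel the shift $\kappa$ but none of the rare values that compensate for it.

Let $W_j=\sum_i\omega_{ji}\chi_i$ and $R=a^{1/(2d)}$. The probability of a nonzero $\chi_i$ in a cell within distance $R$ of $j$ is at most $CR^d/a\to0$. The remaining terms of $W_j$ have expectation at most

$$C\kappa M^{1/2}\sum_{|l|>R}\rho^{|l|}=o(L^{-1/2}).$$

Hence $W_j=o_p(L^{-1/2})$. This estimate and the next hold for each $j$, with probability bounds uniform in $j$.

Write $\hat e_i=z_i-\chi_i+\{\kappa-\hat m(X_i)\}$ and expand $\hat\Omega_j=\sum a_{ji}a_{ji}^T\hat e_i^2$.

- The terms in $z_i^2$ give $\Omega_j+O_p(M^{-1/2})$.
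- The terms in $z_i\chi_i$ are centered, with variance $O(1/M)$.
- The terms in $\chi_i^2$ have norm at most $W_j^2$.
- The other terms are $O_p(M^{-1/2})$ by the Cauchy–Schwarz inequality, since $E\{\kappa-\hat m(X_i)\}^2\le C/M$.

As $M/L^2\to\infty$, it follows that $\hat\Omega_j=\Omega_j+o_p(1/L)$.

Call a cell *typical* if $W_j\le L^{-1/2}$ and $\hat\Omega_j\le(1+1/L)\Omega_j$. The expected number of other cells is $o(N)$. Which cells are typical depends only on the $\chi_i$ and on the least squares residuals of the $z_i$. By normality, these are independent of $\xi=G^{-1}\sum b(X_i)z_i$, and hence of $Z$.

The cell bound in Proposition 3.1 now shows that, with probability tending to one, $Z$ does not exceed $\lambda^{1/2}$ outside the typical cells. Therefore $Z(x)>\lambda^{1/2}$ at some point of a typical cell with probability tending to $1-\exp(-e^{-y}/2)$.

Least squares reproduces constants, and $\bar b(x)\le M^{-1/2}$. At such a point,

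$$\frac{\hat m(x)}{\bar b(x)(v^T\Omega_jv)^{1/2}}\ge Z(x)+c\kappa M^{1/2}-CW_j>\lambda^{1/2}+(ca-C)L^{-1/2}.$$

Thus $\hat T^2(x)\ge\lambda+c'a-C$.

All residuals are almost surely nonzero, because the leverages are at most $C/M<1$. So every $\hat\Omega_j$ is positive definite, and $\hat V\le CN$ by Lemma A.3. The squared critical value in (2.5) is then at most $\lambda+C$. Since $a\to\infty$, the upper limit of the coverage is at most $\exp(-e^{-y}/2)$. Let $y\to-\infty$. □
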